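# Universal Sample Coding without Common Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits let a decoder generate $n$ exact, independent samples from a distribution that only the encoder knows. With an unlimited supply of shared random bits, the answer is essentially the redundancy $R(n)$ of universal source coding. Without them, general simulation problems can be exponentially more expensive. We show that for convex model classes this gap disappears below a sharp threshold. If a convex class on $k$ letters has redundancy $O(n^\alpha)$ with $\alpha\le1/3$, then $O(n^\alpha\log^4(nk))$ bits suffice with no common randomness. No smoothness, parametrization or lower bound on the probabilities is assumed. The result fails without convexity, and it fails for every $\alpha>1/3$, where the cost can be linear in $n$. The threshold stays at $1/3$ even if a constant error in total variation is allowed. The theorem extends to infinite alphabets and to densities. For bounded monotone densities it gives the optimal exponent $1/3$, improving the exponent $1/2$ of Choi and Li.

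## 1 Introduction

An encoder knows a distribution $P$ from a class $\mathcal P$, and a decoder needs $n$ independent samples from it. How much of $P$ has to be described? Kobus, Tung and Gündüz (2024) called this problem *universal sample coding*. They showed that on a $k$-letter alphabet its cost is within a constant factor of $\frac{k-1}{2}\log n$, the redundancy of universal source coding. They left open the case of continuous or very large alphabets, where one must exploit the structure of $\mathcal P$.

Their result suggests a principle: sampling from a class costs as much as learning to compress it. With unlimited common randomness, this follows for every class from known one-shot bounds (Section 4.2). That resource is a strong one, however, and universal source coding needs none of it. We ask whether the principle survives when every bit the two parties share must be transmitted.

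The obvious scheme describes $P$ so accurately that $n$ samples cannot detect the error. For a class with redundancy $n^\alpha$ this takes about $n^{\alpha/(1-\alpha)}$ bits, and the samples are still inexact. For monotone densities, where $\alpha=1/3$, this is $\sqrt n$ bits. Up to a logarithm, that is also the cost of the exact scheme of Choi and Li (2021). We show that convexity of the class is enough to remove this polynomial loss.

Our contributions are the following.

- For every convex class, we bound the cost of exact sampling without common randomness in terms of the redundancy, up to logarithmic factors (Theorem 5.1). The bound matches the redundancy for all growth exponents up to $1/3$.
- We show that neither convexity nor the exponent $1/3$ can be relaxed, even for approximate sampling (Theorem 5.4).
- We extend the theorem to countable alphabets and continuous distributions, and determine the optimal exponent for monotone densities (Corollary 6.1).

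Table 1: Bits needed for $n$ samples when the redundancy grows at most like $n^\alpha$. Alphabets have polynomial size, and logarithmic factors are omitted.

| class | with common randomness | without |
|---|---|---|
| convex, $\alpha\le1/3$ | at most $n^\alpha$ | at most $n^\alpha$ |
| convex, $\alpha>1/3$ | at most $n^\alpha$ | can be $n$ |
| not convex, $\alpha<1/3$ | at most $n^\alpha$ | can be $n^{\alpha/(1-\alpha)}$ |

## 2 Notation

Logarithms and information measures are in base 2. The letters $C,c$ denote positive absolute constants that may change between occurrences. The Hellinger distance is $d_H(P,P')=\big(\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2\big)^{1/2}$.

Functions on a finite alphabet are treated as vectors with Euclidean norm $\|\cdot\|$, and are multiplied and divided pointwise. We write $G$ for a standard Gaussian vector, $\omega(\mathcal K)=\mathbf E\sup_{z\in\mathcal K}\langle G,z\rangle$ for the Gaussian width, and $\Pi_E$ for the orthogonal projection onto $E$.

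## 3 Background

With common randomness, a channel can be simulated at a cost within a logarithmic term of the mutual information (Harsha et al., 2010; Li and El Gamal, 2018a). Li (2026) gives the optimal constant, and Flamich and Gündüz (2026) survey the applications.

Without common randomness, the relevant quantities are Wyner's common information and its exact variant (Wyner, 1975; Cuff, 2013; Kumar et al., 2014; Yu and Tan, 2020). For computing functions, shared coins can be replaced by private ones at a logarithmic cost (Newman, 1991). For sampling, the gap can be exponential (Harsha et al., 2010). The asymptotic theory treats many independent inputs, whereas our problem has one input and many outputs.

The closest work is that of Choi and Li (2021), whose model we use. Building on Li and El Gamal (2018b), they obtained $O(\sqrt n\log n)$ bits for bounded non-increasing densities on $[0,1]$, and sublinear bounds under tail conditions. For smooth $d$-parameter families and vanishing error, Hayashi and Tan (2018) showed that about $\frac d2\log n$ bits suffice. We know of no earlier bound of redundancy order for general convex classes.

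Our proof adapts two ideas from other areas. One is the use of auxiliary variables to cancel a Gibbs weight (Edwards and Sokal, 1988), in the Poisson form used for minibatch Gibbs sampling by Zhang and De Sa (2019). The other is the dimension-halving argument of Milman and Pisier (1987). The link between redundancy and metric entropy is classical (Haussler and Opper, 1997; Yang and Barron, 1999).

## 4 Redundancy and sample communication

### 4.1 Source coding

The minimax redundancy of $\mathcal P$ is
$$R(m)=\inf_Q\sup_{P\in\mathcal P}\mathbf D_{\rm KL}(P^{\otimes m}\|Q).$$
It is at least $I(P;X^m)$ for every prior on $\mathcal P$. On $k$ letters it is at most $k\log(m+1)$.

If every $P\in\mathcal P$ is within divergence $\eta$ of one of $N$ fixed distributions, mixing their powers gives
$$R(m)\le\log N+m\eta. \tag{1}$$
If $U\ge P$ pointwise and $\bar U$ is $U$ normalized, then $\ln t\le t-1$ gives
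$$\ln2\cdot\mathbf D_{\rm KL}(P\|\bar U)\le\sum\frac{(U-P)^2}{U}\le4\sum(\sqrt U-\sqrt P)^2. \tag{2}$$
Both bounds also hold for densities.

### 4.2 Sample communication

A *private sample code* consists of a prefix-free set of messages, a law $Q_w$ on $\mathcal X^n$ for each message $w$, and a random message $W$ for each $P\in\mathcal P$. On receiving $w$, the decoder draws from $Q_w$ with its own coins. We require
$$\mathbf E_P[Q_W]=P^{\otimes n}\qquad\text{for all }P\in\mathcal P.$$
Let $L(n)$ be the infimum of $\sup_P\mathbf E_P|W|$ over such codes, where $|W|$ is the message length. A shared seed can always be drawn by the encoder and transmitted. Thus $L(n)$ is also the optimal cost when shared bits are charged like message bits.

Let $L_{\rm sh}(n)$ be the cost with free common randomness. Applying the one-shot results of Section 3, with the minimax $Q$ as reference, gives the known relations
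$$R(n)\le L_{\rm sh}(n)\le R(n)+2\log(R(n)+1)+C,\qquad L_{\rm sh}(n)\le L(n). \tag{3}$$

## 5 Private universal sample coding

**Theorem 5.1 (Private universal sample coding).** *For every convex class $\mathcal P$ of distributions on $k$ letters and every $n\ge1$,*
$$R(n)\le L(n)\le C\log^4(4nk)\,\sup_{m\ge n}\Big(\frac nm\Big)^{1/3}\big(R(m)+1\big). \tag{4}$$
*In particular, if $R(m)+1\le Am^\alpha$ for all $m\ge n$, with $\alpha\le1/3$, then $L(n)\le CAn^\alpha\log^4(4nk)$.*

The lower bound is (3). For the upper bound, put $\ell=\log(4nk)$ and let $b$ be the supremum in (4), rounded up to an integer. The scheme has two ingredients: a way to sample from a log-linear law without sending its coefficients, and a description of $P$ that leaves only a small log-linear correction.

### 5.1 Sampling without the coefficients

Let $Z$ take values in a finite set, with law proportional to
$$\mu(z)\exp\Big(\sum_tc_tS_t(z)\Big).$$
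The decoder knows $\mu$ and the finitely many statistics $S_t$, but not the real coefficients $c_t$.

For each $t$, fix a partition of $\mathbb R$ into intervals of length $\lambda$. Let $[a_t,a_t+\lambda)$ be the interval containing $S_t(Z)$, and put
$$r_t^+(z)=S_t(z)-a_t,\qquad r_t^-(z)=a_t+\lambda-S_t(z).$$
Given $Z$, draw independent counts $K_t^\pm\sim{\rm Poisson}(c_t^\pm r_t^\pm(Z))$, where $c_t^\pm=\max\{\pm c_t,0\}$.

**Lemma 5.2 (Decoupling).** *The counts satisfy $\mathbf E\sum_t(K_t^++K_t^-)\le\lambda\sum_t|c_t|$. Given all the intervals and counts, the law of $Z$ is proportional to*
$$\mu(z)\prod_t\mathbf 1\{a_t\le S_t(z)<a_t+\lambda\}\;r_t^+(z)^{K_t^+}\,r_t^-(z)^{K_t^-}, \tag{5}$$
*with $0^0=1$. This law does not depend on the coefficients.*

*Proof.* The first claim holds because $0\le r_t^\pm(Z)\le\lambda$. For the second, multiply the law of $Z$ by the indicators and the Poisson probabilities. The exponent belonging to $t$ is
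$$c_tS_t(z)-c_t^+r_t^+(z)-c_t^-r_t^-(z)=c_t^+a_t-c_t^-(a_t+\lambda),$$
which is constant in $z$. The remaining factors that depend on $z$ are those in (5). ∎

The encoder can therefore draw $Z$ privately and send the intervals and counts. A draw from (5) then has exactly the law of $Z$.

For sums over $n$ samples we will have $\lambda\approx\sqrt n$. A coefficient much smaller than $1/\sqrt n$ is then rarely mentioned, although its effect is reproduced exactly. The number of counts is governed by the sum of the absolute coefficients.

### 5.2 Describing a member of a convex class

Convexity makes this sum small. The following lemma is proved in Appendix A.

**Lemma 5.3 (Description).** *Let $u$ be a positive function on $\mathcal X'\subseteq\mathcal X$. There are an orthonormal basis $(\varphi_t)$ of $\mathbb R^{\mathcal X'}$, a function $\Delta\ge0$ on $\mathcal X'$, and a list of at most $2^{Cb\ell^3}$ vectors, all determined by $\mathcal P,\mathcal X',u,n$, with the following properties. First,*
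$$\|\Delta\|^2\le C\ell b/n,\qquad \sum_x\max_t\varphi_t(x)^2\le C\ell^2. \tag{6}$$
*Second, for every $P\in\mathcal P$ with $P\le u$ on $\mathcal X'$, the list contains a vector $y$ such that $h=P/\sqrt u-y$ satisfies*
$$|h|\le\Delta\ \text{ pointwise},\qquad \sum_t|\langle h,\varphi_t\rangle|\le C\ell b/\sqrt n. \tag{7}$$

Algorithm 1 applies this lemma repeatedly, until the decoder knows $P$ within a factor of 4 outside a set of small probability. One more application gives a log-linear function $g\le P$ that carries almost all the mass. Samples attributed to $P-g$ are sent verbatim. The rest are handled by Lemma 5.2.

---

**Algorithm 1** Private Universal Sample Coding

**Input:** $P\in\mathcal P$, $n\ge1$.

1. Let $\mathcal X'=\mathcal X$ and $u\equiv1$.
2. Repeat $\lceil\log(nk)\rceil$ times: apply Lemma 5.3 and send $y$; remove from $\mathcal X'$ the letters with $\Delta>\sqrt u/8$; replace $u$ by $\sqrt u\,y+u/4$.
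3. Remove from $\mathcal X'$ the letters with $u<2/(nk)$.
4. Apply Lemma 5.3 again and send $y$. Let $\mathcal A$ be the set of letters of $\mathcal X'$ with $\Delta\le\sqrt u/16$ and $\max_t\varphi_t^2\le nu$.
5. On $\mathcal A$, let $g_0=\sqrt u\,y\,e^{-(\Delta/y)^2}$ and $g=g_0e^{h/y}$. Let $g=0$ elsewhere.
6. Draw $X^n\sim P^{\otimes n}$. Mark each $X_i$ *regular* with probability $g(X_i)/P(X_i)$, independently. Send the positions and values of the other samples.
7. Let $S_t=\sum_{i\ \rm regular}\varphi_t(X_i)/y(X_i)$ and $c_t=\langle h,\varphi_t\rangle$. Send the intervals and counts of Lemma 5.2, using the partitions specified in Appendix B.

**Decoder:** Copy the samples sent in line 6. Fill the other positions with a draw from (5), where $\mu$ is the product of copies of $g_0$.

---

Appendix B shows that the algorithm is exact and uses $Cb\ell^4$ bits on average, which proves Theorem 5.1.

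### 5.3 Lower bounds

Call a private code *approximate* if its output is within total variation $1/10$ of $P^{\otimes n}$ for every $P\in\mathcal P$.

**Theorem 5.4 (Both hypotheses are needed).** *Fix $\alpha$ in one of the ranges below. For all large $n$ there is a class, on an alphabet of size polynomial in $n$, with $R(m)\le C_\alpha m^\alpha\log n$ for all $m\ge1$ and with the stated property.*

*(a) For $1/3<\alpha\le1/2$: the class is convex and $L(n)\ge n$.*

*(b) For $1/3<\alpha<2/5$: the class is convex and every approximate code needs $n^{\alpha/(2-3\alpha)}/20$ bits.*

*(c) For $0<\alpha<1/3$: every approximate code needs $n^{\alpha/(1-\alpha)}/20$ bits.*

Each of these exponents exceeds $\alpha$. Hence the $1/3$ in (4) cannot be replaced by any larger number, and convexity cannot be dropped.

*Proof of (a).* Let $k=\lceil n^{2\alpha/(3\alpha-1)}\rceil\ge2n$, and let $\mathcal P$ consist of all $P$ with $\max_xP(x)\le1/(k-n)$.

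We use the rectangle argument familiar from set disjointness. Let $A$ be a uniformly random set of $n$ letters, and let $P$ be uniform on its complement. Let $B_w$ be the set of letters that the decoder can output on message $w$, and write $|B_w|=\beta k$. By exactness, $W=w$ forces $A\cap B_w=\emptyset$ and $X^n\in B_w^n$. Therefore
$$\Pr(W=w)\le(1-\beta)^n(2\beta)^n\le2^{-n},$$
and $\mathbf E|W|\ge\mathbf H(W)\ge n$.

To bound the redundancy, write $P=(1-\delta)/(k-n)$, where $0\le\delta\le1$ and $\sum\delta=n$. For an integer $t\ge1$, round $\delta$ down to a multiple $\tilde\delta$ of $1/t$. There are at most $(k+1)^{nt}$ possible results. Considering $\delta\le1/2$ and $\delta>1/2$ separately shows that $(\delta-\tilde\delta)^2/(1-\tilde\delta)\le2\delta/t$. By (1) and (2),
$$R(m)\le nt\log(k+1)+Cmn/(tk).$$
The uniform reference also gives $R(m)\le Cmn/k$. Using this when $m\le k\log k$, and optimizing $t$ otherwise,
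$$R(m)\le C\min\Big\{n\sqrt{m\log k/k},\ k\log(m+1)\Big\}.$$
For $m\le k^3$, the geometric mean of the two terms with weights $2\alpha$ and $1-2\alpha$ is at most $Cm^\alpha n^{2\alpha}k^{1-3\alpha}\log k\le Cm^\alpha\log k$. For $m>k^3$, the second term is at most $m^{1/3}\log(m+1)\le C_\alpha m^\alpha$. ∎

*Proof of (b) and (c).* Let $s$ be the largest power of two not exceeding $n^{\alpha/(2-3\alpha)}$ in case (b), or $n^{\alpha/(1-\alpha)}$ in case (c). Put $N=s^2$ and $\varepsilon=50/\sqrt n$. Both exponents are below $1/2$, so $n/N$ grows polynomially.

Let $\theta\in\{\pm1\}^N$ have $2s$-wise independent uniform coordinates. Taking one bit of each value of a random polynomial of degree below $2s$ over $\mathbb F_N$ achieves this with at most $N^{2s}$ possible vectors. Let $\mathcal V$ be the class of the corresponding distributions
$$P_\theta(i,\sigma)=\frac{1+\varepsilon\sigma\theta_i}{2N},\qquad 1\le i\le N,\quad\sigma=\pm1.$$

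*Redundancy.* For $\mathcal V$, two applications of (1) give
$$R(m)\le C\min\{m/n,\ s\log s\}\le C(m/n)^\alpha(s\log s)^{1-\alpha},$$
as required in (c).

In (b) we take the convex hull of $\mathcal V$. By random sampling, each convex combination of the vectors $\theta$ is within squared distance $N/t$ of an average of $t$ of them. So (1) gives $R(m)\le4ts\log s+Cm\varepsilon^2/t$. Together with $R(m)\le Cm\varepsilon^2$, this yields
$$R(m)\le C\min\Big\{\sqrt{ms\log s/n},\ s^2\log(m+1)\Big\}.$$
For $m\le n^3$, the same weighted geometric mean as in (a) is at most $C(m/n)^\alpha s^{2-3\alpha}\log n\le Cm^\alpha\log n$. For $m>n^3$, use the second term and $s^2\le n$.

*Cost.* Suppose an approximate code for $\mathcal V$ has $\mathbf E|W|<s/10$. For an output $x=((i_j,\sigma_j))_{j\le n}$, put
$$y_i=\sqrt{N/n}\sum_{j:\,i_j=i}\sigma_j,\qquad T=\langle\theta,y\rangle/\sqrt N.$$
Under $P_\theta^{\otimes n}$, the statistic $T$ has mean 50 and variance at most 1. Under the code, therefore,
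$$\Pr(T\ge25)>0.89. \tag{8}$$

Let $\bar Q$ be the output law averaged over $\theta$, and let $U$ be the uniform law on outputs. Let $\mathcal G$ be the set of $x$ satisfying three conditions:

- $\bar Q(x)\le2^sU(x)$;
- every index $i$ occurs at most $2n/N$ times;
- $\|y\|^2\le100N$.

Under $P_\theta^{\otimes n}$ these fail with probabilities at most $(2^{-s}e^{2500})^{1/2}$, $Ne^{-n/(3N)}$ and $(N+2500)/(100N)$. The bounds follow from the Cauchy–Schwarz, Chernoff and Markov inequalities respectively. For large $n$, the code's output thus lies outside $\mathcal G$ with probability at most $0.15$.

Since $\mathbf H(W)<s/10$, with probability at least $0.9$ the message $w$ satisfies $\Pr(W=w)\ge2^{-s}$. Fix such a $w$. Given $w$, the vectors $\theta$ and $y$ are independent. The conditional law of $\theta$ is at most $2^s$ times its prior, and $Q_w\le4^sU$ on $\mathcal G$.

Let $M$ be symmetric, with zero diagonal and unit Frobenius norm. Bonami's inequality states that a polynomial $p$ of degree 2 in independent signs satisfies $\|p\|_{L^s}\le(s-1)\|p\|_{L^2}$ (O'Donnell, 2014, Theorem 9.21). Since $s$ is even, $2s$-wise independence suffices.

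Under the prior, $\theta^\top M\theta$ has $L^2$ norm $\sqrt2$. Under $U$, given indices satisfying the second condition, $y^\top My$ has $L^2$ norm at most $2\sqrt2$. Hölder's inequality now gives
$$\big|\mathbf E[\theta^\top M\theta\mid w]\big|\le2\sqrt2\,s,\qquad \big|\mathbf E[y^\top My\,\mathbf 1_{\mathcal G}\mid w]\big|\le8\sqrt2\,s.$$
These numbers bound the Frobenius norms of the off-diagonal parts of $\Sigma=\mathbf E[\theta\theta^\top|w]$ and $\Sigma'=\mathbf E[yy^\top\mathbf 1_{\mathcal G}|w]$. Hence
$$\mathbf E[T^2\mathbf 1_{\mathcal G}\mid w]=\frac{{\rm tr}(\Sigma\Sigma')}N\le100+\frac{32s^2}{N}=132.$$
So $\Pr(T\ge25)\le0.1+0.15+132/625<0.5$, contradicting (8). ∎

## 6 Infinite alphabets and continuous distributions

The alphabet size enters (4) only through its logarithm, so discretizations of polynomial size are affordable. For a density $f$ on $[0,1]^D$, let $f_r$ be obtained by averaging $f$ over each dyadic cube of side $2^{-r}$.

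**Corollary 6.1.** *Fix $B>1$ and $\beta>0$.*

*(a) For the class of non-increasing densities on $[0,1]$ bounded by $B$,*
$$L(n)=\Omega(n^{1/3})\quad\text{and}\quad L(n)=O(n^{1/3}\log^4n).$$

*(b) Let $\mathcal P$ be a convex class on the positive integers with $P(X>x)\le Bx^{-\beta}$ for all $P\in\mathcal P$ and $x\ge1$. If $R(m)=O(m^\alpha)$ with $0<\alpha\le1/3$, then $L(n)=O(n^\alpha\log^4n)$.*

*(c) Let $\mathcal P$ be a convex class of densities on $[0,1]^D$ with $1/B\le f\le B$ and $\|f-f_r\|_{L^1}\le B2^{-\beta r}$ for all $r$. If $R(m)=O(m^\alpha)$ with $0<\alpha<1/3$, then $L(n)=O(n^\alpha\log^4n)$.*

The proof is in Appendix C. In all three cases the samples are exact. The exponent $\beta$ may be arbitrarily small and affects only the constants.

Part (c) includes Hölder and Sobolev balls of smoothness $s>D$, for densities bounded away from zero. Their redundancy has order $n^{D/(2s+D)}$ (Yang and Barron, 1999), so the resulting exponent is optimal.

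## 7 Limitations and further work

The code depends on $\mathcal P$ and $n$, and we do not claim that it is computationally efficient. It uses covering sets, and it requires a draw from (5). We have not tried to optimize the factor $\log^4(4nk)$.

Theorem 5.4 is a worst-case statement. Above the exponent $1/3$, particular classes may still need no common randomness, and we do not characterize them. The classes in that theorem have superpolynomially many extreme points. It would be interesting to know whether the threshold is higher for mixtures of polynomially many components.

## 8 Conclusion

For convex classes whose redundancy grows with exponent at most $1/3$, exact sample coding costs no more than that redundancy bound, up to logarithmic factors, even when the parties share no randomness. For larger exponents, or without convexity, common randomness can save a polynomial factor.

## References

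Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Annals of Statistics*, 15(3).

Choi, C. F. and Li, C. T. (2021). Multiple-output channel simulation and lossy compression of probability distributions. *IEEE Information Theory Workshop*. arXiv:2105.01045.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11).

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38(6).

Figiel, T. and Tomczak-Jaegermann, N. (1979). Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33.

Flamich, G. and Gündüz, D. (2026). Data compression with stochastic codes. arXiv:2602.07635.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1).

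Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25(6).

Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory*, 64(2).

Kobus, S., Tung, T.-Y., and Gündüz, D. (2024). Universal sample coding. *Advances in Neural Information Processing Systems*, 37.

Kumar, G. R., Li, C. T., and El Gamal, A. (2014). Exact common information. *IEEE International Symposium on Information Theory*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, C. T. (2026). The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397.

Li, C. T. and El Gamal, A. (2018a). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11).

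Li, C. T. and El Gamal, A. (2018b). A universal coding scheme for remote generation of continuous random variables. *IEEE Transactions on Information Theory*, 64(4).

Milman, V. D. and Pisier, G. (1987). Gaussian processes and mixed volumes. *Annals of Probability*, 15(1).

Newman, I. (1991). Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2).

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2).

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5).

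Yu, L. and Tan, V. Y. F. (2020). Exact channel synthesis. *IEEE Transactions on Information Theory*, 66(5).

Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *Advances in Neural Information Processing Systems*, 32.

## A Geometry of convex classes

We use three classical results. Here $q\ge1$ is a real number.

**(F1) Sudakov's inequality.** A bounded set $\mathcal K$ in Euclidean space can be covered by at most $2^q$ balls of radius $C\omega(\mathcal K)/\sqrt q$.

**(F2) Dual Sudakov inequality.** For any norm $\|\cdot\|_*$, the Euclidean unit ball can be covered by at most $2^q$ balls of $\|\cdot\|_*$-radius $C\,\mathbf E\|G\|_*/\sqrt q$, with centers in the Euclidean unit ball.

**(F3) Mean width position.** For every symmetric convex body $\mathcal S\subset\mathbb R^N$ there is an invertible linear map $T$ with
$$\omega(T\mathcal S)\cdot\mathbf E\|G\|_{T\mathcal S}\le CN\log(2N),$$
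where $\|\cdot\|_{T\mathcal S}$ is the norm with unit ball $T\mathcal S$. By polar decomposition, $T$ may be taken positive definite.

For (F1) and (F2), see Ledoux and Talagrand (1991, Section 3.3). Fact (F3) combines Figiel and Tomczak-Jaegermann (1979) with Pisier's bound on the $K$-convexity constant; see Pisier (1989, Chapters 2 and 3).

**Lemma A.1.** *Let $j,m$ be positive integers with $R(m)+1<j/2$. Then every subset of $\mathcal P$ can be covered by $2^j$ Hellinger balls of radius $2\sqrt{j/m}$ centered in that subset.*

*Proof.* Otherwise, greedy selection finds $2^j$ members at mutual distances above $2\sqrt{j/m}$. Their pairwise affinities $1-d_H^2/2$ are at most $e^{-2j/m}$. Maximum likelihood then identifies a uniformly chosen member from $m$ samples with error probability at most $2^je^{-2j}\le1/2$. Fano's inequality gives $R(m)\ge j/2-1$, a contradiction. ∎

**Lemma A.2.** *Let $\mathcal K\subset\mathbb R^k$ be convex, and let $j_0\ge1$ be an integer. Suppose that for each $j\ge j_0$ the set $\mathcal K$ is covered by $2^j$ balls of radius $e_j>0$. Then $\mathbb R^k$ is an orthogonal sum of $E_0$ and at most $\lceil\log k\rceil$ further subspaces $E_i$, where $\dim E_0<2j_0$ and, for $i\ge1$,*
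$$d_i=\dim E_i\ge j_0,\qquad \omega(\Pi_{E_i}\mathcal K)\le C\sqrt{d_i}\;e_{d_i}\log(2k). \tag{9}$$

*Proof.* Suppose the space not yet decomposed has dimension $N\ge2j_0$. Replace $\mathcal K$ by its projection onto that space, and put $d=\lfloor N/2\rfloor$. Let $\mathcal S$ be the closed $e_d$-neighborhood of $\mathcal K-\mathcal K$. It is a symmetric convex body covered by $4^d$ balls of radius $3e_d$.

Take $T$ from (F3). Let $E$ be the span of eigenvectors for its $d$ largest eigenvalues, let $F=E^\perp$, and let $\tau$ be the $d$-th largest eigenvalue. The map $T^{-1}\Pi_E$ has operator norm $1/\tau$ and takes $T\mathcal S$ to $\Pi_E\mathcal S$. Hence
$$\omega(\Pi_E\mathcal K)\le\omega(\Pi_E\mathcal S)\le\omega(T\mathcal S)/\tau. \tag{10}$$

For a body in $F$, let ${\rm vr}$ denote the radius of the Euclidean ball of equal volume. Let $\xi$ be uniform on the unit sphere of $F$. Integration in polar coordinates and Jensen's inequality give
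$${\rm vr}(T\mathcal S\cap F)\ge\frac1{\mathbf E\|\xi\|_{T\mathcal S}}=\frac{\mathbf E\|\Pi_FG\|}{\mathbf E\|\Pi_FG\|_{T\mathcal S}}\ge\frac{c\sqrt N}{\mathbf E\|G\|_{T\mathcal S}}.$$
On the other hand, $T$ has eigenvalues at most $\tau$ on $F$, and $\dim F\ge d$. The covering of $\mathcal S$ therefore gives
$${\rm vr}(T\mathcal S\cap F)\le\tau\,{\rm vr}(\mathcal S\cap F)\le12\tau e_d.$$
So $1/\tau\le Ce_d\,\mathbf E\|G\|_{T\mathcal S}/\sqrt N$. Substituting in (10) and using (F3) proves (9) for $E$. Continue inside $F$, which has dimension $\lceil N/2\rceil$. ∎

*Proof of Lemma 5.3.* Let $\mathcal K$ be the set of vectors $P/\sqrt u$ on $\mathcal X'$, for $P\in\mathcal P$ with $P\le u$ there. It is convex and lies in the unit ball. Any two of its members satisfy
$$\|(P-P')/\sqrt u\|\le2d_H(P,P').$$

For $j\ge8b$, take $m=\lceil n(j/8b)^3\rceil\ge n$. By the definition of $b$, we have $R(m)+1\le2^{1/3}j/8<j/2$. By Lemma A.1, we may apply Lemma A.2 with $j_0=8b$ and $e_j=Cb^{3/2}/(j\sqrt n)$. This gives at most $\ell$ subspaces in all.

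Fix one of them, $E$, of dimension $d\ge1$. Let $\kappa(x)$ be the norm of the projection onto $E$ of the coordinate vector of $x$. Then $\|\kappa\|^2=d$, and $|z(x)|\le\kappa(x)\|z\|$ for $z\in E$.

*Basis.* By concentration on the sphere and a union bound over $t$ and $x$, a random orthonormal basis of $E$ satisfies $\varphi_t(x)^2\le C\ell\kappa(x)^2/d$ for all $t,x$ with positive probability. Fix such a basis. It contributes at most $C\ell$ to the second sum in (6).

*Description when $E\ne E_0$.* By (9), $\omega(\Pi_E\mathcal K)\le C\ell b^{3/2}/\sqrt{nd}$. By (F1), $b\ell^2$ bits describe any point of $\Pi_E\mathcal K$ up to a residual of norm at most
$$\rho=Cb/\sqrt{nd}.$$
Define a norm on $E$ by $\|z\|_*=\max_{x:\kappa(x)>0}|z(x)|/\kappa(x)$. For a standard Gaussian vector in $E$, this is a maximum of at most $k$ absolute standard normals, so $\mathbf E\|G\|_*\le C\sqrt\ell$.

Apply (F2) to the ball of radius $\rho$. With $b\ell^2$ further bits, the residual $h_E$ satisfies
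$$\|h_E\|\le2\rho,\qquad |h_E|\le\Delta_E:=C\rho\kappa/\sqrt{b\ell}.$$
Here $\|\Delta_E\|\le C\sqrt{b/(n\ell)}$. The absolute coefficients of $h_E$ sum to at most $2\rho\sqrt d\le Cb/\sqrt n$.

*Description when $E=E_0$.* Since $d<16b$, a net of the unit ball with $2^{Cb\ell}$ points leaves a residual of norm at most $(nk)^{-1/2}$. Take $\Delta_E=\kappa/\sqrt{nk}$. Both $\|\Delta_E\|$ and the sum of the absolute coefficients are at most $1/\sqrt n$.

Finally, let $y$ be the sum of the approximations over all subspaces, and let $\Delta=\sum_E\Delta_E$. Summing over at most $\ell$ subspaces gives (6), (7) and the size of the list. ∎

## B Proof of Theorem 5.1

**Lines 1–3.** Suppose that $u>0$ and $P\le u$ on $\mathcal X'$, as holds initially. On each letter kept in line 2, (7) gives $|P-\sqrt u\,y|\le u/8$. The new value $u'$ therefore satisfies
$$P+u/8\le u'\le P+3u/8.$$
So Lemma 5.3 applies again in the next round. The letters removed in one round have total probability at most $64\|\Delta\|^2$, because $P\le u<64\Delta^2$ on them.

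Iterating the upper bound gives $u\le2P+1/(nk)$ after the last round. Line 3 removes probability at most $2/n$. After it,
$$u/4\le P\le u\quad\text{on }\mathcal X'. \tag{11}$$

**Lines 4–5.** By (6), passing from $\mathcal X'$ to $\mathcal A$ removes probability at most $256\|\Delta\|^2+C\ell^2/n$. Altogether, $P(\mathcal A^c)\le C\ell^2b/n$.

On $\mathcal A$, (11) gives $y\ge3\sqrt u/16$. Put $z=h/y$ and $\delta=\Delta/y$. Then
$$|z|\le\delta\le1/3,\qquad P=\sqrt u\,y\,(1+z),\qquad g=\sqrt u\,y\,e^{z-\delta^2}.$$
Since $e^{z-z^2}\le1+z\le e^z$ for $|z|\le1/3$, we have $Pe^{-\delta^2}\le g\le P$. Thus the marking probabilities are valid, and $P-g\le u\delta^2\le29\Delta^2$ on $\mathcal A$. Consequently,
$$1-\sum_xg(x)\le C\ell^2b/n. \tag{12}$$
Lines 2 and 4 use $Cb\ell^4$ bits in total.

**Line 6.** By (12), the expected number of samples that are not regular is at most $C\ell^2b$. Each costs $C\ell$ bits.

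**Line 7.** Put $v_t=\varphi_t/y$ on $\mathcal A$. The definition of $\mathcal A$ gives $|v_t|\le6\sqrt n$, and $\sum_xg\,v_t^2\le29$. The statistic $S_t$ is a sum of $n$ independent terms $\mathbf 1\{X_i\text{ regular}\}v_t(X_i)$. By Bernstein's inequality, we can choose $\lambda=C\ell\sqrt n$ so that
$$\Pr(|S_t-\mathbf ES_t|>\lambda/4)\le1/k\quad\text{for every }t. \tag{13}$$

The decoder knows the numbers $s_t=n\sum_{x\in\mathcal A}\sqrt{u(x)}\,\varphi_t(x)$. For $S_t$, use the partition into intervals
$$\big[s_t+(j-\tfrac12)\lambda,\ s_t+(j+\tfrac12)\lambda\big),\qquad j\in\mathbb Z.$$
The encoder lists only the pairs $(t,j)$ with $j\neq0$. Since $|S_t|\le6n^{3/2}$ and $|s_t|\le2n$, each pair costs $C\ell$ bits.

To count these pairs, observe that
$$\mathbf ES_t-s_t=n\langle\zeta,\varphi_t\rangle,\qquad \zeta=\mathbf 1_{\mathcal A}\sqrt u\,(e^{z-\delta^2}-1).$$
Since $|\zeta|\le2\sqrt u\,\delta\le11\Delta$ on $\mathcal A$, Parseval's identity and (6) give
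$$\sum_t(\mathbf ES_t-s_t)^2\le Cn\ell b.$$
Hence at most $Cb$ indices have $|\mathbf ES_t-s_t|\ge\lambda/4$. By (13), the expected number of listed pairs is at most $Cb+1$.

The counts are sent by listing each pair $(t,\pm)$ exactly $K_t^\pm$ times, in a fixed order. By Lemma 5.2 and (7), the expected number of entries is at most $\lambda\sum_t|c_t|\le C\ell^2b$. Each entry costs $C\ell$ bits.

A continuation bit for each entry makes all lists self-delimiting. The total expected length is at most $Cb\ell^4$.

**Exactness.** The messages in lines 2 and 4 are functions of $P$. They determine $\mathcal A$, $g_0$, the features $v_t$ and the partitions. Given the message in line 6, the regular samples are independent with law proportional to $g$. Since $h/y=\sum_tc_tv_t$, their joint law is proportional to
$$\prod_{i\ \rm regular}g_0(x_i)\cdot\exp\Big(\sum_tc_tS_t\Big).$$
By Lemma 5.2, the decoder draws from the conditional law of the encoder's private sample $X^n$ given the whole message. Its output therefore has law $P^{\otimes n}$. ∎

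## C Proof of Corollary 6.1

In this appendix, constants may depend on the class.

**A reduction.** Suppose that for each $n\ge2$ there are fixed distributions $\nu_1,\nu_2,\dots$ and an integer $1\le k\le n^C$ such that:

1. every $P\in\mathcal P$ is a mixture $\sum_ip_i(P)\nu_i$;
2. the vector $(p_1,\dots,p_k,\sum_{i>k}p_i)$ is the image of $P$ under a fixed Markov kernel;
3. $\sum_{i>k}p_i\log i\le1/n$.

The vectors in condition 2 form a convex class on $k+1$ letters. By data processing, its redundancy is at most $R(m)$.

Run Algorithm 1 on this class, with the last letter removed from $\mathcal X'$ at the start. That letter has probability at most $1/n$, so (12) still holds, and its occurrences are always sent verbatim. For each occurrence, the encoder draws $i>k$ with probability proportional to $p_i$ and sends it with the Elias gamma code. By condition 3, this adds $O(1)$ bits in expectation.

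The decoder replaces every index $i$ by an independent draw from $\nu_i$. The samples are exact, and the upper bound in (4) holds with a factor $O(\log^4n)$. It remains to verify the three conditions.

**(a)** On each dyadic interval of length $2^{-r}$, let $g_r$ equal the average of $f$ over the next such interval, and let $g_r=0$ on the last one. Monotonicity gives
$$g_r\le g_{r+1}\le f,\qquad \int(f-g_r)\le B2^{-r}.$$
Thus
$$f=g_{r_0}+\sum_{r\ge r_0}(g_{r+1}-g_r) \tag{14}$$
expresses $f$ as a mixture of uniform laws on dyadic intervals. List these by level, and take $k=2^{r_0}$. The weights in $g_{r_0}$ are the probabilities of the next intervals, so condition 2 holds. Condition 3 holds for a suitable $r_0=O(\log n)$.

The functions $\sqrt f$ are bounded and monotone, so they are covered by $2^{O(1/\eta)}$ brackets of $L^2$ width $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By (1) and (2), $R(m)=O(1/\eta+m\eta^2)$, which is $O(m^{1/3})$ for $\eta=m^{-1/3}$.

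Conversely, for small $\eta$ the class contains $2^{\Omega(1/\eta)}$ densities at mutual Hellinger distance at least $\eta$ (Birgé, 1987). Lemma A.1 then gives $R(n)=\Omega(n^{1/3})$, and (3) gives the lower bound on $L(n)$.

**(b)** Let $\nu_i$ be the point mass at $i$. The tail bound gives condition 3 for a polynomial $k$.

**(c)** Put $a=(1-\alpha)/(2\alpha)>1$. By Lemma A.1 and $f\le B$, the class is covered by $2^j$ balls of $L^2$ radius $Cj^{-a}$, for all $j$ above a constant.

For $r\ge1$, the same holds for its orthogonal projection $\mathcal K_r=\{f_{r+1}-f_r:f\in\mathcal P\}$. This is a convex subset of the space of functions constant on cubes of level $r+1$. Its members have $L^2$ norm at most $\rho_r=B2^{-\beta r/2}$.

Apply Lemma A.2 to $\mathcal K_r$. Let $\kappa_i^2$ be the sum of the squares of an orthonormal basis of $E_i$, so that $\|\kappa_i\|_{L^2}^2=\dim E_i$. Fix $h_r\in\mathcal K_r$ and set
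$$\Delta_r=|h_r|+\sum_i{\rm diam}(\Pi_{E_i}\mathcal K_r)\,\kappa_i.$$
This function does not depend on $f$, is constant on cubes of level $r+1$, and satisfies $|f_{r+1}-f_r|\le\Delta_r$ for every $f\in\mathcal P$.

The diameter of a set is at most a constant times its Gaussian width. By (9), each of the $O(r)$ terms with $i\ge1$ therefore has $L^2$ norm at most
$$C\min\{\rho_r\sqrt{d_i},\ r\,d_i^{1-a}\}\le Cr\,\rho_r^{(a-1)/(a-1/2)}.$$
The other two terms have norm $O(\rho_r)$. So $\|\Delta_r\|_{L^2}$ decays exponentially in $r$.

Now put
$$\psi_r=\prod_{s\ge r}\max\{1-B\Delta_s,0\},\qquad g_r=f_r\psi_r.$$
Since $f_r\ge1/B$, we have $f_{r+1}\ge f_r\max\{1-B\Delta_r,0\}$. Hence $g_{r+1}-g_r$ is the fixed function $\psi_{r+1}$ times a nonnegative function that is constant on cubes of level $r+1$. Moreover, $g_r$ increases to $f$ almost everywhere, and
$$1-\int g_r\le B^2\sum_{s\ge r}\|\Delta_s\|_{L^2},$$
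which decays exponentially.

So (14) expresses $f$ as a mixture of the normalized restrictions of the functions $\psi_r$ to cubes of level $r$. The weight of a cube at level $r_0$ is its probability times the average of $\psi_{r_0}$ over it, which gives condition 2. Condition 3 again holds for a suitable $r_0=O(\log n)$. ∎
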